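\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\WW}{\mathfrak W}
\newcommand{\pc}{\preccurlyeq}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
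\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Bregman Proximal Iterations\\
with Nonsummable Variation of the Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of the variable Bregman proximal point algorithm
in Banach spaces requires the variation of the kernels to be summable.
We show that, under a smoothness condition, its conclusions survive
nonsummable oscillations, and that the values converge even if the
kernels vary arbitrarily between $\alpha f$ and $\beta f$. For
$f=\|\cdot\|^2/2$, the latter property holds throughout the class of
$p$-uniformly smooth spaces if and only if $p\geq4/3$. For $p>4/3$, the
worst-case exponent of convergence is exactly
$\min\{3-4/p,\,2\sqrt{\alpha\beta}/(\alpha+\beta)\}$.
\end{abstract}

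\section{Introduction}

Proximal methods whose geometry changes at each step are usually studied
through a monotonicity property of the distances to the solutions. In
Hilbert spaces, this is the variable metric quasi-Fej\'er monotonicity
of \cite{CV}. Nguyen \cite{Ng} combined it with the Bregman monotonicity
of \cite{BBC03} and analyzed, in a reflexive Banach space, the iteration
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad x_{n+1}=\prox^{f_n}_{\gamma_n\varphi}x_n
=\operatorname*{argmin}_{x}\big(\gamma_n\varphi(x)+D^{f_n}(x,x_n)\big).
\end{equation}
The main result \cite[Theorem~4.1]{Ng} shows that $(x_n)_{n\in\NN}$ is a
minimizing sequence and gives criteria for weak and strong convergence.
It assumes that $\varphi$ has a minimizer in the interior of the domain
of the kernels, that $\inf\gamma_n>0$, that $D^{f_n}\geq\alpha D^f$ for a
fixed kernel $f$, and that
\begin{equation}\label{e:sum}
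(\forall n\in\NN)\quad D^{f_{n+1}}\leq(1+\eta_n)D^{f_n},
\quad\text{where}\quad\eta_n\geq0\quad\text{and}\quad
\sum\nolimits_n\eta_n<+\infty.
\end{equation}
Condition \eqref{e:sum} is retained by B\`ui and Combettes \cite{BC},
whose framework is the most general one we know in Banach spaces and
yields the rate $o(1/n)$. The Hilbertian alternatives in \cite{BP,Sa}
are also summability conditions. The convergence theorems of
\cite{FGP,MO} avoid such conditions by means of compactness and the
Kurdyka--\L ojasiewicz inequality.

Our aim is to find out how much of \eqref{e:sum} is needed, with no
assumption of boundedness on the iterates or of growth on $\varphi$. We
prove two theorems for general kernels. In the model case where the space
is $p$-uniformly smooth, $f=\|\cdot\|^2/2$, and $\gamma_n\equiv1$, they
say the following.
\begin{itemize}
\item If $D^f\leq D^{f_n}\leq(1+\eps_n)D^f$, then the convergence
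criteria of \cite{Ng} and the rate $o(1/n)$ remain valid as soon as
$\sum n^{1-p}\eps_n^p<+\infty$ (Theorem~\ref{t:1}). To guarantee
\eqref{e:sum} one would need $\sum\eps_n<+\infty$, whereas for $p=2$ we
can take $\eps_n=1/\ln(n+2)$.
\item If only $\alpha D^f\leq D^{f_n}\leq\beta D^f$, with $0<\alpha<\beta$,
then $(x_n)_{n\in\NN}$ is still a minimizing sequence when $p\geq4/3$
(Theorem~\ref{t:2}). For $p<4/3$ this fails already in the plane. When a
minimizer exists, the worst-case error is of order $1/\ln n$ for $p=4/3$,
and for $p>4/3$ it decays polynomially with the exact exponent
\begin{equation}\label{e:exp}
\min\bigg\{3-\frac4p,\ \frac{2\sqrt{\alpha\beta}}{\alpha+\beta}\bigg\}.
\end{equation}
\end{itemize}
The first theorem uses an energy of the type found in \cite{Gu,CT}. The
absorption of relative errors by the descent term, under square
summability in Hilbert spaces, appears in \cite{HH}. In the second
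theorem the iterates may be unbounded, and we control the product of
their norm with a power of the error. This idea comes from the analysis
of the pure greedy algorithm by DeVore and Temlyakov \cite{DT}. Value
estimates without Fej\'er monotonicity, for a different method, are
given in \cite{RQ}. We use the following terminology.

\begin{definition}[see \cite{BBC01,BBC03,Ng}]
Let $\Omega$ be a nonempty open convex subset of a reflexive real Banach
space $\XX$. The \emph{Bregman distance} of a function $f$ which is convex
and G\^ateaux differentiable on $\Omega$ is
$D^f(x,y)=f(x)-f(y)-\pair{x-y}{\nabla f(y)}$, where $y\in\Omega$. We write
$f\pc g$ if $D^f\leq D^g$ on $\Omega\times\Omega$, that is, if $g-f$ is
convex on $\Omega$. A \emph{kernel on $\Omega$} is a Legendre function
$f\in\Gamma_0(\XX)$ whose domain has interior $\Omega$. Here
\emph{Legendre} means that $\partial f$ is locally bounded and
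single-valued on its domain, $\partial f^*$ is locally bounded on its
domain, and $f$ is strictly convex on convex subsets of $\dom\partial f$.
\end{definition}

Section~\ref{s:2} establishes inequalities between comparable Bregman
distances. Section~\ref{s:3} recalls the properties of a proximal step
and constructs kernels that produce prescribed steps. The two theorems
and the examples that show their sharpness are in Section~\ref{s:4}.

\medskip\noindent{\bf Notation and conventions.}
Throughout, $\XX$ is a reflexive real Banach space, $\Gamma_0(\XX)$ is the
class of proper lower semicontinuous convex functions on $\XX$, and $\WW$
is the set of weak sequential cluster points of $(x_n)_{n\in\NN}$. For
$p\in\left]1,2\right]$, we call $\XX$ \emph{$p$-smooth} if there exists
$K$ such that
\begin{equation}\label{e:smooth}
\|x+v\|+\|x-v\|\leq2+K\|v\|^p\quad\text{whenever}\quad\|x\|=1.
\end{equation}
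Such a space is also $p'$-smooth for $1<p'<p$. For $1<r<+\infty$, the
spaces $L^r$ are $\min\{r,2\}$-smooth \cite[Section~1.e]{LT}. A
continuous, G\^ateaux differentiable, strictly convex function
$f\colon\XX\to\RR$ with $f(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$ is a
kernel on $\XX$. This applies to $\|\cdot\|^s/s$ if $s>1$ and $\XX$ is
smooth and strictly convex. We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and
$b_n=O(a_n)$. The letters $c$ and $C$ denote strictly positive constants
that may change from line to line.

\section{Comparable Bregman distances}\label{s:2}

If $h$ is convex and G\^ateaux differentiable on $\Omega$, and $x$, $y$,
$z$ lie in $\Omega$, expansion gives the three-point identity of \cite{CT},
\begin{equation}\label{e:3p}
\pair{y-z}{\nabla h(x)-\nabla h(y)}=D^h(z,x)-D^h(z,y)-D^h(y,x).
\end{equation}
Taking $z=y+v\in\Omega$, we obtain
\begin{equation}\label{e:test}
\pair{v}{\nabla h(x)-\nabla h(y)}\leq D^h(y,x)+D^h(y+v,y).
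\end{equation}
We shall use \eqref{e:test} with $v=t(y-z)$. This leads to two conditions
on convex G\^ateaux differentiable functions $f,g\colon\XX\to\RR$.

\begin{condition}[for $(f,g)$, with exponent $p\in{]1,2]}$]\label{c:A}
For every bounded set $B\subset\XX$ there exists $C$ such that
\[
(\forall z\in B)(\forall y\in\XX)(\forall t\in[0,1])\quad
D^g\big(y+t(y-z),y\big)\leq Ct^p\big(1+D^f(z,y)\big).
\]
\end{condition}

\begin{condition}[for $f$]\label{c:B}
There exists $\psi\colon\XX\to\left[0,+\infty\right[$ such that
\begin{equation}\label{e:B1}
(\forall x\in\XX)(\forall y\in\XX)\quad
|\psi(x)-\psi(y)|^2\leq\pair{x-y}{\nabla f(x)-\nabla f(y)}
\end{equation}
and such that, for every $z\in\XX$ and $\eps>0$, there exists $C$ with
\begin{equation}\label{e:B2}
(\forall y\in\XX)(\forall t\in[0,1])\quad
D^f\big(y+t(y-z),y\big)\leq\eps t+Ct^2\big(1+\psi(y)^2\big).
\end{equation}
\end{condition}

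\begin{lemma}\label{l:pow}
Let $\XX$ be $p$-smooth, let $s\geq p$, and set $f=\|\cdot\|^s/s$. Then:
\begin{enumerate}
\item $D^f(y+v,y)\leq C(\|y\|+\|v\|)^{s-p}\|v\|^p$ for all $y$ and $v$.
\item $\big(\|x\|^{s/2}-\|y\|^{s/2}\big)^2\leq
C\pair{x-y}{\nabla f(x)-\nabla f(y)}$ for all $x$ and $y$.
\item $(f,f)$ satisfies Condition~\ref{c:A} with exponent $p$, and every
$D^f(z,\cdot)$ is coercive.
\item If $s+1-2s/p\geq0$, then $f$ satisfies Condition~\ref{c:B}.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that $\|\nabla f(x)\|=\|x\|^{s-1}$ and
$\pair{x}{\nabla f(x)}=\|x\|^s$.

(i): If $\|v\|\geq\|y\|/2$, the left-hand side is at most $C\|v\|^s$.
Otherwise, by homogeneity, assume that $\|y\|=1$. On $[1/2,3/2]$ we have
$(t^s-1)/s\leq t-1+C(t-1)^2$. Hence \eqref{e:smooth} gives
\[
D^f(y+v,y)\leq f(y+v)+f(y-v)-2f(y)\leq K\|v\|^p+2C\|v\|^2\leq C\|v\|^p.
\]

(ii): Suppose that $a=\|x\|\geq b=\|y\|$. The pairing is at least
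\[
(a-b)(a^{s-1}-b^{s-1})=(s-1)\int_b^adt\int_b^at^{s-2}dt
\geq(s-1)\bigg(\int_b^at^{s/2-1}dt\bigg)^2.
\]

(iii): Let $z$ range over a bounded set. By (i),
$D^f(y+t(y-z),y)\leq Ct^p(1+\|y\|^s)$. Moreover,
$D^f(z,y)\geq(1-1/s)\|y\|^s-\|z\|\,\|y\|^{s-1}\geq c\|y\|^s-C$.

(iv): By (ii), $\psi=c\|\cdot\|^{s/2}$ satisfies \eqref{e:B1}. Fix $z$.
The convexity of $D^f(\cdot,y)$, the homogeneity of $f$, and (i) yield
\[
D^f\big(y+t(y-z),y\big)\leq\tfrac12D^f(y+2ty,y)+\tfrac12D^f(y-2tz,y)
\leq Ct^2\|y\|^s+At^p,
\]
where $A=C(1+\|y\|)^{s-p}$. Considering separately the cases
$At^{p-1}\leq\eps$ and $At^{p-1}>\eps$, we get
$At^p\leq\eps t+\eps^{(p-2)/(p-1)}A^{1/(p-1)}t^2$. The hypothesis means
that $(s-p)/(p-1)\leq s$, so $A^{1/(p-1)}\leq C(1+\|y\|^s)$.
\end{proof}

\begin{example}
On $L^r$, Condition~\ref{c:B} holds for $\|\cdot\|^r/r$ whenever
$1<r<+\infty$, and for $\|\cdot\|^2/2$ whenever $4/3\leq r<+\infty$. It is
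preserved under composition with a continuous affine map $T$ (use
$\psi\circ T$) and under sums (use $(\psi_1^2+\psi_2^2)^{1/2}$). It
therefore holds for $x\mapsto\int(|x|^r+|\nabla x|^r)$ on $W^{1,r}$ and
for $\|\cdot\|^4/4+\|\cdot\|^2/2$ on a Hilbert space.
\end{example}

The next estimate is the source of the second exponent in \eqref{e:exp}.
It uses the fact that a homogeneous function is twice differentiable
along rays, whatever its regularity in the other directions.

\begin{proposition}\label{p:rad}
Let $\XX$ be smooth, let $s>1$, set $f=\|\cdot\|^s/s$, let
$0<\alpha\leq\beta$, and let $h\colon\XX\to\RR$ be convex and G\^ateaux
differentiable with $\alpha f\pc h\pc\beta f$. Let $x,y\in\XX$, and set
$u=\nabla h(x)-\nabla h(y)$ and $M=\max\{\|x\|,\|y\|\}$. Then
\[
\pair{y}{u}\leq\sqrt{\alpha\beta}\,(s-1)\big(f(x)-f(y)\big)
+\big(\sqrt\beta-\sqrt\alpha\big)\sqrt{(s-1)M^s\pair{x-y}{u}}.
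\]
\end{proposition}
\begin{proof}
Set $\mu=\sqrt{\alpha\beta}$ and $\omega=\sqrt\beta-\sqrt\alpha$. After
restriction to the span of $x$ and $y$, we may assume that $f$ and $h$
are $C^1$ functions on $\RR^m$. Let $\chi$ be a smooth compactly supported
probability density, and set $\chi_j=j^m\chi(j\,\cdot)$, $f_j=f*\chi_j$,
and $h_j=h*\chi_j$.

We first use Friedrichs' commutator argument. Euler's identity for $f$
gives
\[
\pair{w}{\nabla f_j(w)}-sf_j(w)
=\sum_{i=1}^m\big(\partial_if*\zeta_{i,j}\big)(w),
\quad\text{where}\quad\zeta_{i,j}(v)=v_i\chi_j(v).
\]
The functions $\partial_k\zeta_{i,j}$ have integral zero, their $L^1$
norms do not depend on $j$, and their supports shrink to $\{0\}$. Since
$\nabla f$ is continuous, the gradient of the right-hand side tends to $0$
locally uniformly. Therefore
\begin{equation}\label{e:euler}
\nabla^2f_j(w)w\to(s-1)\nabla f(w)\quad\text{locally uniformly in }w.
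\end{equation}

Now set $d=x-y$ and, for $t\in[0,1]$, $w_t=y+td$, $F_t=\nabla^2f_j(w_t)$,
and $H_t=\nabla^2h_j(w_t)$. These matrices satisfy
$0\leq\alpha F_t\leq H_t\leq\beta F_t$. Modulo their common null space,
there is a basis in which the form $F_t$ is the identity and the form
$H_t$ is diagonal with entries $\eta\in[\alpha,\beta]$. For such entries,
$(\eta-\mu)^2-\omega^2\eta=(\eta-\alpha)(\eta-\beta)\leq0$. Thus, by the
Cauchy--Schwarz inequality,
\[
\pair{y}{H_td}\leq\pair{w_t}{H_td}\leq\mu\pair{d}{F_tw_t}
+\omega\pair{w_t}{F_tw_t}^{1/2}\pair{d}{H_td}^{1/2}.
\]
Integrate over $t$ and apply the Cauchy--Schwarz inequality to the last
term. As $j\to+\infty$, we have
$\int_0^1H_td\,dt=\nabla h_j(x)-\nabla h_j(y)\to u$ and, by \eqref{e:euler},
\[
\int_0^1\pair{d}{F_tw_t}dt\to(s-1)\big(f(x)-f(y)\big),\qquad
\int_0^1\pair{w_t}{F_tw_t}dt\to(s-1)\int_0^1\|w_t\|^sdt.
\]
Since $\|w_t\|\leq M$, the claim follows.
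\end{proof}

\section{Bregman proximal steps}\label{s:3}

\begin{lemma}[{\cite[Section~3]{BBC03}, \cite[Lemma~3.1]{Ng}}]\label{l:prox}
Let $h$ be a kernel on $\Omega$, let $\varphi\in\Gamma_0(\XX)$ be bounded
from below with $\Omega\cap\dom\varphi\neq\varnothing$, let $\gamma>0$,
and let $x\in\Omega$. Then $\gamma\varphi+D^h(\cdot,x)$ has a unique
minimizer $\prox^h_{\gamma\varphi}x$. It is the unique $y\in\Omega$ such
that $\nabla h(x)-\nabla h(y)\in\gamma\partial\varphi(y)$.
\end{lemma}

Thus, for kernels $(f_n)_{n\in\NN}$ on $\Omega$ and $x_0\in\Omega$,
iteration \eqref{e:alg} is well defined. We attach to it the quantities
\begin{equation}
\sigma_n=\sum_{k<n}\gamma_k,\qquad
u_n=\nabla f_n(x_n)-\nabla f_n(x_{n+1}),\qquad
\delta_n=\varphi(x_n)-\varphi(x_{n+1}).
\end{equation}
Since $u_n\in\gamma_n\partial\varphi(x_{n+1})$, we have, for $n\geq1$ and
$z\in\dom\varphi$,
\begin{gather}
\gamma_n\big(\varphi(x_{n+1})-\varphi(z)\big)\leq\pair{x_{n+1}-z}{u_n},
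\label{e:gap}\\
0\leq D^{f_n}(x_{n+1},x_n)+D^{f_n}(x_n,x_{n+1})
=\pair{x_n-x_{n+1}}{u_n}\leq\gamma_n\delta_n.\label{e:des}
\end{gather}
In particular, the values decrease and $\sum_{n\geq1}\delta_n<+\infty$.
The next two lemmas allow us to prescribe $u_n$ in the examples.

\begin{lemma}\label{l:hil}
Let $\XX$ be a Hilbert space, set $f=\|\cdot\|^2/2$, and let
$0<\alpha<\beta$. Let $d\neq0$ and $u$ satisfy
$\pair{u-\alpha d}{u-\beta d}\leq0$ or, equivalently,
$\|u-\frac{\alpha+\beta}2d\|\leq\frac{\beta-\alpha}2\|d\|$. Then there is
a kernel $h=\pair{\cdot}{U\cdot}/2$, with $U$ self-adjoint, such that
$\alpha f\pc h\pc\beta f$ and $Ud=u$.
\end{lemma}
\begin{proof}
Set $e=u-\frac{\alpha+\beta}2d$. There is a self-adjoint isometry $R$, a
reflection or the identity, with $\|e\|Rd=\|d\|e$. Take
$U=\frac{\alpha+\beta}2\Id+(\|e\|/\|d\|)R$.
\end{proof}

\begin{lemma}\label{l:plane}
Let $1<p<2$, let $s\geq p$, and set $f=\|\cdot\|_p^s/s$ on $\RR^2$. There
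exists $\bar t>0$ with the following property. For all $r>0$,
$d\in\left]0,1/4\right]$, $\eps>0$, and
$m\in[0,\bar t\eps r^{s-1}d^{2-2/p}/2]$, there is a kernel $h$ on $\RR^2$
such that $f\pc h\pc(1+\eps)f$ and, with $r'=(1+d)r$,
\[
\nabla h(r',0)-\nabla h(r,0)
=\big((1+\eps/2)((r')^{s-1}-r^{s-1}),\,m\big).
\]
\end{lemma}
\begin{proof}
Fix a smooth function $\chi$ supported in $[-2,2]\times[-1,1]$ with
$\nabla\chi(0,0)=(0,0)$ and $\nabla\chi(1,0)=(0,1)$, and set
\[
k(\xi,\zeta)=r^sd^2\chi\Big(\frac{\xi-r}{rd},\frac{\zeta}{rd^{2/p}}\Big).
\]
Then $\pm\nabla^2k\leq Cr^{s-2}\diag(1,d^{2-4/p})$. Since $s\geq p$, we
have, off the coordinate axes,
\[
\nabla^2f(\xi,\zeta)\geq(p-1)\|(\xi,\zeta)\|_p^{s-p}
\diag\big(|\xi|^{p-2},|\zeta|^{p-2}\big).
\]
On the support of $k$, we have $r/2\leq\xi\leq3r/2$ and
$|\zeta|\leq rd^{2/p}$, so this matrix is at least
$cr^{s-2}\diag(1,d^{2-4/p})$. Set $\bar t=c/C$. For $|t|\leq\bar t$, the
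$C^1$ function $f+tk$ has a positive semidefinite Hessian off the axes.
It is therefore convex on each line other than the axes and, by
continuity, on $\RR^2$. Hence, for $t\in[0,\bar t]$, the function
$h=(1+\eps/2)f+\eps tk/2$ is a kernel with $f\pc h\pc(1+\eps)f$. Finally,
$\nabla k(r',0)-\nabla k(r,0)=(0,r^{s-1}d^{2-2/p})$, so a suitable $t$
gives the value $m$.
\end{proof}

\section{Applications}\label{s:4}

\subsection{Kernels with nonsummable oscillations}

In the first theorem, \eqref{e:sum} is imposed only on an auxiliary
sequence $(g_n)_{n\in\NN}$, around which the kernels of the algorithm
oscillate freely.

\begin{theorem}\label{t:1}
Let $f$, $(g_n)_{n\in\NN}$, and $(f_n)_{n\in\NN}$ be kernels on $\Omega$,
let $\alpha>0$, and let $(\eta_n)_{n\in\NN}$ and $(\eps_n)_{n\in\NN}$ be
sequences in $\left[0,+\infty\right[$ such that $\sum\eta_n<+\infty$ and
\begin{equation}\label{e:band}
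(\forall n\in\NN)\quad\alpha f\pc g_n,\qquad g_{n+1}\pc(1+\eta_n)g_n,
\qquad g_n\pc f_n\pc(1+\eps_n)g_n.
\end{equation}
Let $\varphi\in\Gamma_0(\XX)$ be such that
$S=\Omega\cap\Argmin\varphi\neq\varnothing$, let $(\gamma_n)_{n\in\NN}$ be
strictly positive with $\sum\gamma_n=+\infty$, let $x_0\in\Omega$, and
iterate \eqref{e:alg}. Assume either that $\eps_n\equiv0$, or that
$\Omega=\XX$, $(f,g_0)$ satisfies Condition~\ref{c:A} with exponent $p$, and
\begin{equation}\label{e:new}
\sum_{n\in\NN}\eps_n^p\Big(\frac{\gamma_n}{\sigma_{n+1}}\Big)^{p-1}<+\infty.
\end{equation}
Then:
\begin{enumerate}
\item For every $z\in S$, $(D^{g_n}(z,x_n))_{n\in\NN}$ converges and
$D^{g_{n+1}}(z,x_{n+1})\leq(1+\eta_n)D^{g_n}(z,x_n)+e_n$ for some summable
sequence $(e_n)_{n\in\NN}$. Thus $(x_n)_{n\in\NN}$ is quasi-Bregman
monotone in the sense of \cite{Ng}, with respect to $S$ and relative to
$(g_n)_{n\in\NN}$.
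\item $\varphi(x_n)-\min\varphi=o(1/\sigma_n)$.
\item Assume that $D^f(z,\cdot)$ is coercive for some $z\in S$. Then
$(x_n)_{n\in\NN}$ converges weakly to a minimizer of $\varphi$ in each of
these cases:
\begin{enumerate}
\item $\overline\Omega\cap\Argmin\varphi$ is a singleton.
\item $\WW\subset\Omega$, and any $z_1,z_2\in\WW$ for which
$(\pair{z_1-z_2}{\nabla g_n(x_n)-\nabla g_n(z_2)})_{n\in\NN}$ converges
are equal.
\end{enumerate}
\item Assume that $D^f(z,\cdot)$ is coercive for some $z\in S$, that
$g_0\pc\beta f$ for some $\beta$, and that $D^f(v_n,w_n)\to0$ implies
$v_n-w_n\to0$ for bounded sequences in $\Omega$. If
$\varliminf\inf D^f(\Argmin\varphi,x_n)=0$, then $(x_n)_{n\in\NN}$
converges strongly to a minimizer of $\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $b_n=\varphi(x_n)-\min\varphi$, and let $\theta_n$ be the $n$th term
of \eqref{e:new}, with $\theta_n=0$ if $\eps_n=0$. Note that
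$g_n\pc\prod_k(1+\eta_k)\,g_0$. Fix a bounded set $B\subset S$ and
$z\in B$. The constants below, and the meaning of ``large $n$'', depend on
$B$ but not on $z$.

Set $k_n=f_n-g_n$ and
$R_n=\pair{x_{n+1}-z}{\nabla k_n(x_n)-\nabla k_n(x_{n+1})}$. By
\eqref{e:gap} and \eqref{e:3p},
\begin{equation}\label{e:one}
\gamma_nb_{n+1}\leq D^{g_n}(z,x_n)-D^{g_n}(z,x_{n+1})
-D^{g_n}(x_{n+1},x_n)+R_n.
\end{equation}
If $\eps_n=0$, then $R_n=0$. Otherwise, set
$t_n=2\eps_n\gamma_n/\sigma_{n+1}$. Since $t_n^p\leq2^p\theta_n$, we have
$t_n\leq1$ for large $n$. The function $k_n$ is convex and
$k_n\pc\eps_ng_n$. Hence \eqref{e:test} and Condition~\ref{c:A} give
\begin{align*}
R_n&\leq\frac{\eps_n}{t_n}\Big(D^{g_n}(x_{n+1},x_n)
+D^{g_n}\big(x_{n+1}+t_n(x_{n+1}-z),x_{n+1}\big)\Big)\\
&\leq\frac{\sigma_{n+1}}{2\gamma_n}D^{g_n}(x_{n+1},x_n)
+C\theta_n\big(1+D^{g_n}(z,x_{n+1})\big).
\end{align*}
By \eqref{e:des}, $D^{g_n}(x_{n+1},x_n)\leq\gamma_n\delta_n$. In both
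cases, \eqref{e:one} therefore yields, for large $n$,
\begin{equation}\label{e:two}
D^{g_n}(z,x_{n+1})+\gamma_nb_{n+1}\leq D^{g_n}(z,x_n)
+\frac{\sigma_n\delta_n}2+C\theta_n\big(1+D^{g_n}(z,x_{n+1})\big).
\end{equation}
Set $E_n(z)=1+D^{g_n}(z,x_n)+\sigma_nb_n/2$. For large $n$ we have
$C\theta_n\leq1/2$, and $\xi_n=(1+\eta_n)/(1-C\theta_n)-1$ is the term of
a convergent series. Since $\delta_n=b_n-b_{n+1}$, it follows from
\eqref{e:two} and \eqref{e:band} that
\begin{equation}\label{e:energy}
E_{n+1}(z)+\gamma_nb_{n+1}/2\leq(1+\xi_n)E_n(z).
\end{equation}
Dividing by the partial products of the factors $1+\xi_n$, we see that
$(E_n(z))$ converges and that $\sum\gamma_nb_{n+1}<+\infty$.

(ii): Since $(b_n)$ decreases and $\sum\gamma_n=+\infty$, we have
$b_n\to0$. For $1\leq m<n$,
$\sigma_nb_n\leq\sigma_mb_n+\sum_{k\geq m}\gamma_kb_{k+1}$. Let
$n\to+\infty$ and then $m\to+\infty$.

(i): By (ii) and the convergence of $(E_n(z))$, the sequence
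$(D^{g_n}(z,x_n))$ converges. Moreover,
$\sum_{n\geq1}\sigma_n\delta_n=\sum_{k\geq0}\gamma_kb_{k+1}<+\infty$. By
\eqref{e:two}, $(D^{g_n}(z,x_{n+1}))$ is then bounded, so the last two
terms of \eqref{e:two} are summable. It remains to use
$g_{n+1}\pc(1+\eta_n)g_n$.

(iii): By (i) and coercivity, $(x_n)$ is bounded. By (ii) and weak lower
semicontinuity, $\WW\subset\overline\Omega\cap\Argmin\varphi$. This
settles (a). In case (b), let $z_1,z_2\in\WW\subset S$. As in the proof of
\cite[Theorem~2.8]{BC}, we write
\[
\pair{z_1-z_2}{\nabla g_n(x_n)-\nabla g_n(z_2)}
=D^{g_n}(z_2,x_n)-D^{g_n}(z_1,x_n)+D^{g_n}(z_1,z_2).
\]
The first two terms converge by (i), and the third by \eqref{e:band}.
Thus $\WW$ is a singleton.

(iv): Let $z_n\in S$ minimize $D^f(\cdot,x_n)$ over $\Argmin\varphi$. It
exists by Lemma~\ref{l:prox} applied to an indicator function, and the
same lemma and \eqref{e:3p} give $D^f(z,z_n)\leq D^f(z,x_n)$ for $z\in S$.
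Hence $(x_n)$ and $B=\{z_n\mid n\in\NN\}$ are bounded. Choose a
subsequence with $D^f(z_{n_j},x_{n_j})\to0$. Then $E_{n_j}(z_{n_j})\to1$
by (ii), and \eqref{e:energy} gives
\[
1+\alpha\sup_{m\geq n_j}D^f(z_{n_j},x_m)\leq
E_{n_j}(z_{n_j})\prod_{k\geq n_j}(1+\xi_k)\to1.
\]
Therefore $\sup_{m\geq n_j}\|z_{n_j}-x_m\|\to0$, and $(x_n)$ is a Cauchy
sequence. Its limit is a minimizer by (ii).
\end{proof}

\begin{remark}
The case $\eps_n\equiv0$ and $\inf\gamma_n>0$ is the setting of
\cite[Theorem~4.1]{Ng}, where sufficient conditions for
$\WW\subset\Omega$ can be found. In (iii)(b) we have subtracted
$\nabla g_n(z_2)$ from the expression used there. This makes the
condition, like the algorithm, insensitive to the addition of affine
functions to the kernels.
\end{remark}

\begin{corollary}\label{c:lr}
Let $\XX=\ell^r(I)$ with $1<r<+\infty$, and set $f=\|\cdot\|^r/r$ and
$p=\min\{r,2\}$. Let $\varphi\in\Gamma_0(\XX)$ have a minimizer, let
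$0<\inf\gamma_n\leq\sup\gamma_n<+\infty$, and let $(f_n)_{n\in\NN}$ be
kernels on $\XX$ with $f\pc f_n\pc(1+\eps_n)f$ and
$\sum_{n\geq1}n^{1-p}\eps_n^p<+\infty$. Then the iterates \eqref{e:alg}
converge weakly to a minimizer, and $\varphi(x_n)-\min\varphi=o(1/n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:1} with $g_n\equiv f$, using
Lemma~\ref{l:pow}(iii). The map $\nabla f$ acts coordinatewise and is
bounded on bounded sets, so it is weakly sequentially continuous. If the
sequence in (iii)(b) converges, its limits along subsequences on which
$x_n$ tends weakly to $z_1$ and to $z_2$ agree. This gives
$\pair{z_1-z_2}{\nabla f(z_1)-\nabla f(z_2)}=0$, and hence $z_1=z_2$.
\end{proof}

\subsection{Kernels with arbitrary bounded oscillations}

We now assume no relation at all between consecutive kernels.

\begin{theorem}\label{t:2}
Let $0<\alpha<\beta$, and let $f$ and $(f_n)_{n\in\NN}$ be kernels on
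$\XX$ such that
\begin{equation}\label{e:ab}
(\forall n\in\NN)\quad\alpha f\pc f_n\pc\beta f.
\end{equation}
Let $\varphi\in\Gamma_0(\XX)$ be bounded from below, let
$\gamma=\inf\gamma_n>0$, let $x_0\in\XX$, and iterate \eqref{e:alg}. Then:
\begin{enumerate}
\item If $f$ satisfies Condition~\ref{c:B}, then
$\varphi(x_n)\to\inf\varphi$.
\item Assume that $\XX$ is $p$-smooth, that $f=\|\cdot\|^s/s$ with
$s\geq p$, that $\Argmin\varphi\neq\varnothing$, and that
$\sup\gamma_n<+\infty$. Set
\begin{equation}\label{e:nurho}
\nu=s+1-\frac{2s}p\quad\text{and}\quad
\rho=\bigg(1+\frac{s(\sqrt\beta-\sqrt\alpha)^2}{4\sqrt{\alpha\beta}}\bigg)^{-1}.
\end{equation}
\begin{enumerate}
\item If $\nu>0$ and $\nu\neq\rho$, then
$\varphi(x_n)-\min\varphi=O(n^{-\min\{\nu,\rho\}})$.
\item If $\nu=\rho$, then $\varphi(x_n)-\min\varphi=O(n^{-a})$ for every
$a<\nu$.
\item If $\nu=0$, then $\varphi(x_n)-\min\varphi=O((\ln n)^{1-s})$.
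\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Suppose that there are $z\in\dom\varphi$ and $b>0$ such that
$\varphi(x_n)\geq\varphi(z)+b$ for every $n$. By \eqref{e:B1},
\eqref{e:ab}, and \eqref{e:des},
$|\psi(x_{n+1})-\psi(x_n)|\leq(\gamma_n\delta_n/\alpha)^{1/2}$ for
$n\geq1$. Since $(\delta_n)_{n\geq1}$ is summable, the Cauchy--Schwarz
inequality gives $1+\psi(x_{n+1})^2\leq C\sigma_{n+1}$. Now combine
\eqref{e:gap}, \eqref{e:test} with $v=t(x_{n+1}-z)$, \eqref{e:des}, and
\eqref{e:B2} with $\eps=\gamma b/(2\beta)$. We obtain
\[
(\forall n\geq1)(\forall t\in[0,1])\quad
t\gamma_nb\leq\gamma_n\delta_n+t\gamma_nb/2+Ct^2\sigma_{n+1}.
\]
Take $t=\tau\gamma_n/\sigma_{n+1}$ with $\tau=\min\{1,b/(4C)\}$. Then
$\delta_n\geq\tau b\gamma_n/(4\sigma_{n+1})$. By the Abel--Dini theorem,
$\sum\gamma_n/\sigma_{n+1}=+\infty$, which is a contradiction.

(ii): In all three cases $\nu\geq0$. Fix $z\in\Argmin\varphi$ and set
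\[
b_n=\varphi(x_n)-\varphi(z),\qquad V_n=1+\|x_n\|^s,\qquad
q=\frac p{p-1},\qquad\kappa=q\Big(\frac1p-\frac1s\Big)=1-\frac{q\nu}s.
\]
Thus $q\geq2$ and $0\leq\kappa\leq1$. By (i) and Lemma~\ref{l:pow}(iv),
$b_n\to0$. If some $b_n$ is zero, there is nothing to prove. After
discarding finitely many terms, we may therefore assume that
$0<b_n\leq1$, and that \eqref{e:gap} and \eqref{e:des} hold, for all
$n\in\NN$. Then $0<\delta_n\leq1$, since $\delta_n=0$ would force
$x_{n+1}=x_n$ and $0\in\partial\varphi(x_{n+1})$.

\emph{Step 1: a scalar recursion.} By Lemma~\ref{l:pow}(ii) and
\eqref{e:des}, $|V_{n+1}^{1/2}-V_n^{1/2}|\leq C\delta_n^{1/2}$. Hence
\begin{equation}\label{e:V}
|V_{n+1}-V_n|\leq C(V_n\delta_n)^{1/2}\quad\text{and}\quad V_{n+1}\leq CV_n.
\end{equation}
Set $t=(\delta_nV_n^{p/s-1})^{1/p}\in\left]0,1\right]$. Inequality
\eqref{e:test} with $v=-tz$, \eqref{e:des}, and Lemma~\ref{l:pow}(i) give
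$-t\pair{z}{u_n}\leq C\delta_n+CV_n^{1-p/s}t^p\leq C\delta_n$. In other words,
\[
-\pair{z}{u_n}\leq C(V_n^\kappa\delta_n)^{1/q}.
\]
We estimate $\pair{x_{n+1}}{u_n}$ by Proposition~\ref{p:rad}, in which
$M^{s/2}\leq V_n^{1/2}+C\delta_n^{1/2}$, and insert both bounds in
\eqref{e:gap}. Since $b_{n+1}=b_n-\delta_n$ and
$\delta_n\leq(V_n^\kappa\delta_n)^{1/q}$, we arrive at
\begin{multline}\label{e:rec}
\gamma_nb_n+\sqrt{\alpha\beta}\,\frac{s-1}s(V_{n+1}-V_n)\\
\leq\big(\sqrt\beta-\sqrt\alpha\big)\sqrt{(s-1)\gamma_nV_n\delta_n}
+C(V_n^\kappa\delta_n)^{1/q}.
\end{multline}
Together with \eqref{e:V}, this gives
$b_n\leq C(V_n\delta_n)^{1/2}+C(V_n^\kappa\delta_n)^{1/q}$, and so
\begin{equation}\label{e:low}
\delta_n\geq c\min\big\{b_n^2V_n^{-1},\,b_n^qV_n^{-\kappa}\big\}.
\end{equation}

\emph{Step 2: growth of the iterates in case} (a). Set
\[
\lambda=\frac1\rho-1,\qquad
\lambda'=\frac1\nu-1=\frac{q-2}{1-\kappa},\qquad
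\Lambda=\max\{\lambda,\lambda'\},\qquad W_n=V_nb_n^{\lambda'}.
\]
We claim that
\begin{equation}\label{e:prod}
\sup\nolimits_nV_nb_n^\Lambda<+\infty.
\end{equation}
Let $\tau\in\left]0,1/2\right]$. To the first term on the right of
\eqref{e:rec}, apply $A^{1/2}\leq B+A/(4B)$ with $B=(1-\tau)\gamma_nb_n$.
To the second, apply $A^{1/q}\leq B+AB^{1-q}$ with $B=\tau\gamma_nb_n$.
The terms $\gamma_nb_n$ cancel. Since
$b_n^{2-q}V_n^{\kappa-1}=W_n^{-q\nu/s}$, what remains is
\[
\frac{V_{n+1}-V_n}{V_n}\leq
\Big(\frac\lambda{1-\tau}+C\tau^{1-q}W_n^{-q\nu/s}\Big)\frac{\delta_n}{b_n}.
\]
If $W_n\geq1$, we can choose $\tau=W_n^{-\nu/s}/2$. Thus
\begin{equation}\label{e:log}
W_n\geq1\quad\Rightarrow\quad
\ln\frac{V_{n+1}}{V_n}\leq\big(\lambda+CW_n^{-\nu/s}\big)\frac{\delta_n}{b_n}.
\end{equation}
We also have $\delta_n/b_n\leq\ln(b_n/b_{n+1})$.

Suppose that $\lambda<\lambda'$, and choose $W\geq1$ with
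$\lambda+CW^{-\nu/s}\leq\lambda'$. If $W_n\geq W$, then \eqref{e:log}
gives $W_{n+1}\leq W_n$. If $W_n<W$, then \eqref{e:V} gives
$W_{n+1}\leq CW$. This proves \eqref{e:prod}.

Suppose that $\lambda>\lambda'$, and set $Z_n=V_nb_n^\lambda$ and
$\theta=\min\{1,(\lambda-\lambda')\nu/s\}$. If $Z_n<1$, then
$Z_{n+1}\leq C$. If $Z_n\geq1$, then
$W_n\geq b_n^{\lambda'-\lambda}\geq1$, and \eqref{e:log} gives
\[
\ln\frac{Z_{n+1}}{Z_n}\leq Cb_n^{\theta-1}\delta_n
\leq C\int_{b_{n+1}}^{b_n}t^{\theta-1}dt.
\]
These integrals have a finite sum, so \eqref{e:prod} holds again.

\emph{Step 3: the rates.}
(a): Since $\Lambda\geq\lambda'$, we have $q+\kappa\Lambda\leq2+\Lambda$.
Hence \eqref{e:low} and \eqref{e:prod} give
$\delta_n\geq cb_n^{2+\Lambda}$. By convexity,
$b_{n+1}^{-1-\Lambda}-b_n^{-1-\Lambda}\geq
(1+\Lambda)b_n^{-2-\Lambda}\delta_n\geq c$. Therefore
$b_n=O(n^{-1/(1+\Lambda)})$, and $1/(1+\Lambda)=\min\{\nu,\rho\}$.

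(b): Apply (a) with a slightly larger $\beta$.

(c): Here $\kappa=1$ and $q/2=s/(s-1)$, and \eqref{e:low} reads
$V_n\delta_n\geq cb_n^q$. By \eqref{e:V},
\[
\ln\frac{V_{n+1}}{V_n}\leq\frac{C\delta_n}{(V_n\delta_n)^{1/2}}
\leq Cb_n^{-q/2}\delta_n\leq C\int_{b_{n+1}}^{b_n}t^{-q/2}dt.
\]
Thus $\ln V_k\leq Cb_n^{-1/(s-1)}$ for $k\leq n$. It follows that
\[
1\geq\sum_{k<n}\delta_k\geq cnb_n^q\exp\big(-Cb_n^{-1/(s-1)}\big).
\]
Taking logarithms, we get $\ln n\leq Cb_n^{-1/(s-1)}$.
\end{proof}

\begin{remark}
Theorem~\ref{t:2}(i) is conclusion (ii) of \cite[Theorem~4.1]{Ng} without
\eqref{e:sum} and without the existence of a minimizer. The upper bound
in \eqref{e:ab} is the one assumed in part (iv) of that theorem. For
example, Theorem~\ref{t:2} covers the kernels $f_n(x)=\int w_n|x|^r/r$ on
any space $L^r$ with $1<r<+\infty$, for arbitrary measurable weights $w_n$
with values in $[\alpha,\beta]$.
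\end{remark}

\subsection{Sharpness}

In the first three examples, $\gamma_n\equiv1$. We begin with the exponent
$\nu$ of \eqref{e:nurho}.

\begin{example}\label{x:plane}
Let $1<p<2$, let $s\geq p$, and set $f=\|\cdot\|_p^s/s$ on $\RR^2$. Let
$\eps>0$, let $a\geq0$, and set $\eps_n=\eps(n+1)^{-a}$. In each case
below, there are a Lipschitz convex function $\varphi$ with
$\min\varphi=0$, kernels with $f\pc f_n\pc(1+\eps_n)f$, and a sequence
generated by \eqref{e:alg} such that $\|x_n\|\to+\infty$ and the values
behave as stated.
\begin{enumerate}
\item If $0<\nu+sa<1$, then $\varphi(x_n)\asymp n^{-\nu-sa}$.
\item If $a=0$ and $\nu=0$, then $\varphi(x_n)\asymp(\ln n)^{1-s}$.
\item If $a=0$ and $\nu<0$, then $\varphi(x_n)\to1$.
\end{enumerate}
\end{example}
\begin{proof}
In the three cases, set respectively
\[
r(t)=t^{2/p-1-a},\qquad r(t)=t^{1/s}/\ln t,\qquad r(t)=t^{(2-2/p)/(s-1)}.
\]
Set $\ell=0$ in (i) and (ii), and $\ell=1$ in (iii). For large $t$, the
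function $r^{s-1}$ is increasing, concave, and unbounded. Take $N$ large
and set
\[
r_n=r(n+N),\qquad d_n=r_{n+1}/r_n-1,\qquad
c_n=(1+\eps_n/2)(r_{n+1}^{s-1}-r_n^{s-1}).
\]
Then $0<d_n\leq1/4$, $d_n\asymp1/n$, $(c_n)$ decreases, and
$c_n\asymp r_n^{s-1}/n$. Next set
\[
b_n=\ell+\sum_{k\geq n}c_k(r_{k+1}-r_k),\qquad e_n=b_n+c_nr_n,\qquad
w_n=\eps_nr_n^{s-1}d_n^{2-2/p}.
\]
We have $c_k(r_{k+1}-r_k)\asymp r_k^s/k^2$ and $c_nr_n\asymp r_n^s/n$.
Substitution gives the following orders.
\begin{enumerate}
\item $r_n^s\asymp n^{1-\nu-sa}$, and
$b_n\asymp e_n\asymp w_n\asymp n^{-\nu-sa}$.
\item $r_n^s\asymp n(\ln n)^{-s}$ and $2-2/p=1-1/s$, so
$b_n\asymp e_n\asymp w_n\asymp(\ln n)^{1-s}$.
\item $r_n^s\asymp n^{1+\nu/(s-1)}$, so $b_n\to1$, $e_n\to1$, and
$w_n\asymp1$.
\end{enumerate}
Hence there is $Y>0$ such that $e_n/Y\leq\bar tw_n/2$ for every $n$. Set
$x_n=(r_n,0)$. Lemma~\ref{l:plane} provides kernels with
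$f\pc f_n\pc(1+\eps_n)f$ and $u_n=(-c_n,-e_n/Y)$. Define
\[
A_n(\xi,\zeta)=e_n(1-\zeta/Y)-c_n\xi\quad\text{and}\quad
\varphi=\max\big\{0,\sup\nolimits_nA_n\big\}.
\]
The function $\varphi$ is convex and Lipschitz, and $\varphi(0,Y)=0$. The
affine function $A_n(\cdot,0)$ takes the values $b_n$ at $r_n$ and
$b_{n+1}$ at $r_{n+1}$, and the slopes $-c_n$ increase with $n$.
Therefore $\varphi=A_n$ on $[x_n,x_{n+1}]$. It follows that
$\varphi(x_n)=b_n$ and that $u_n=\nabla A_n\in\partial\varphi(x_{n+1})$.
By Lemma~\ref{l:prox}, \eqref{e:alg} holds.
\end{proof}

For $s=2$, the exponent $\rho$ equals $2\sqrt{\alpha\beta}/(\alpha+\beta)$,
the constant in Kantorovich's inequality. It is attained by the $L^1$ norm.

\begin{example}\label{x:L1}
Let $\XX=L^2(0,1)$, $f=\|\cdot\|_2^2/2$, and $\varphi=\|\cdot\|_1$. Let
$0<\alpha<\beta$ and set $\rho=2\sqrt{\alpha\beta}/(\alpha+\beta)$. There
are quadratic kernels satisfying \eqref{e:ab} and a sequence generated by
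\eqref{e:alg} such that $\varphi(x_n)\asymp n^{-\rho}$ and
$\|x_n\|_2^2\asymp n^{1-\rho}$.
\end{example}
\begin{proof}
Set $\theta=\rho/(1+\rho)<1/2$, $l_0=1$, and
\[
l_{n+1}=l_n\Big(\frac{n+1}{n+1+\rho}\Big)^{1/\theta},\qquad
y_n(\xi)=(n+1)\max\big\{(l_n/\xi)^\theta-1,0\big\}.
\]
Then $l_n\asymp n^{-1-\rho}$, so $\|y_n\|_1\asymp nl_n\asymp n^{-\rho}$
and $\|y_n\|_2^2\asymp n^2l_n\asymp n^{1-\rho}$. Fix $n$ and set
$d=y_n-y_{n+1}$. On $\left]0,l_{n+1}\right[$ we have $y_{n+1}>0$ and
$d(\xi)=1-(1-\rho)(l_{n+1}/\xi)^\theta$. On $[l_{n+1},1]$ we have
$y_{n+1}=0$ and $0\leq d\leq\rho$. Let $u$ equal $1$ on the first interval
and $d$ on the second. Then $u\in\partial\varphi(y_{n+1})$ and
\[
\|u-d\|_2^2=\frac{(1-\rho)^2l_{n+1}}{1-2\theta}=(1-\rho^2)l_{n+1}
\leq(1-\rho^2)\|u\|_2^2.
\]
Set $m=(\alpha+\beta)/(2\alpha\beta)$ and $x_n=my_n$. Since
$(\alpha+\beta)m=2/\rho^2$ and $\alpha\beta m^2=1/\rho^2$,
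\[
\pair{u-\alpha md}{u-\beta md}
=\rho^{-2}\big(\|u-d\|_2^2-(1-\rho^2)\|u\|_2^2\big)\leq0.
\]
Lemma~\ref{l:hil} yields $f_n$ with
$u_n=u\in\partial\varphi(y_{n+1})=\partial\varphi(x_{n+1})$.
\end{proof}

\begin{example}\label{x:shear}
Let $\XX=\RR\times\ell^2$ with its Hilbert norm, and set
$f=\|\cdot\|^2/2$. Let $(\eps_n)_{n\in\NN}$ be a decreasing sequence in
$\left]0,1\right]$ with $\sum_{n\geq1}\eps_n^2/n=+\infty$. There are a
continuous convex quadratic form $\varphi$ and kernels with
$f\pc f_n\pc(1+\eps_n)f$ for which \eqref{e:alg} has an unbounded orbit.
\end{example}
\begin{proof}
By condensation, $\sum_k\eps_{2^{k+1}}^2=+\infty$. Hence some
$y_0\in\ell^2$ with strictly positive entries satisfies
$\sum_k\eps_{2^{k+1}}y_{0,k}=+\infty$. Set $A=\diag(2^{-k})_{k\in\NN}$ and
$\varphi(\xi,y)=\pair{y}{Ay}/2$. Define $x_n=(\xi_n,y_n)$ by $\xi_0=0$ and
\[
(1+\eps_n/2)(y_n-y_{n+1})=Ay_{n+1},\qquad
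\xi_{n+1}=\xi_n+\eps_n\|y_n-y_{n+1}\|/3.
\]
The vectors $d=x_n-x_{n+1}$ and $u=\nabla\varphi(x_{n+1})$ satisfy
$\|u-(1+\eps_n/2)d\|\leq\eps_n\|d\|/2$. By Lemma~\ref{l:hil},
\eqref{e:alg} holds for suitable kernels. For $2^k\leq n<2^{k+1}$, we have
$y_{n+1,k}\geq(1+2^{-k})^{-2^{k+1}}y_{0,k}\geq e^{-2}y_{0,k}$, and hence
$\|y_n-y_{n+1}\|\geq c2^{-k}y_{0,k}$. Therefore
$\lim\xi_n\geq c\sum_k\eps_{2^{k+1}}y_{0,k}=+\infty$.
\end{proof}

The last example shows that Theorem~\ref{t:2}(i) fails for the
Boltzmann--Shannon entropy, even when there is an interior minimizer.

\begin{example}
On $\Omega=\left]0,+\infty\right[^2$, set
$f(\xi_1,\xi_2)=\sum_i(\xi_i\ln\xi_i-\xi_i)$ and
$f_n=f+(10\ln2)\|\cdot+2^{-n}(7,0)\|_2$. On $\Omega$, the Hessian of
$\|\cdot+2^{-n}(7,0)\|_2$ at $x$ is at most
$\Id/\|x\|_2\leq\nabla^2f(x)$, so $f\pc f_n\pc8f$. For
$x_n=2^{-n}(2,12)$, we find
\[
u_n=(\ln2)(1,1)+(10\ln2)\big((3/5,4/5)-(4/5,3/5)\big)=(\ln2)(-1,3).
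\]
Thus \eqref{e:alg} holds with $\gamma_n\equiv\ln2$ and
$\varphi(\xi_1,\xi_2)=|1-\xi_1+3\xi_2|$. However, $\varphi(x_n)\to1$ while
$\varphi(4,1)=0$.
\end{example}

\begin{remark}\
\begin{enumerate}
\item For $f=\|\cdot\|^2/2$, Theorem~\ref{t:2}, Example~\ref{x:L1}, and
Example~\ref{x:plane} establish the threshold $p=4/3$, the critical rate
$1/\ln n$, and the exactness of \eqref{e:exp} over the class of strictly
convex $p$-smooth spaces. In Example~\ref{x:plane}, take $a=0$ and
$\eps=\beta/\alpha-1$, and multiply $f_n$ and $\varphi$ by $\alpha$. For
$s\neq2$, we have not shown that $\rho$ is optimal.
\item In Example~\ref{x:L1}, the minimizer is unique and the iterates are
unbounded. Hence \eqref{e:ab} alone cannot give the weak convergence in
\cite[Theorem~4.1(iii)]{Ng}.
\item By Example~\ref{x:shear}, the condition of Corollary~\ref{c:lr} is
necessary and sufficient in $\ell^2$ for decreasing sequences $(\eps_n)$.
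For $r<2$ and $\eps_n=(n+1)^{-a}$, the corollary applies when $a>2/r-1$.
By Example~\ref{x:plane}(i) with $s=p=r$, its conclusion fails when
$0\leq a<2/r-1$. We make no claim for $a=2/r-1$.
\end{enumerate}
\end{remark}

\end{document}
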